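# A Short Proof of the Replica-Symmetric Characterization of Tied Low-Rank Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Behrens, Krzakala and Zdeborová described the global minimum of the non-convex empirical loss of a low-rank attention layer by finitely many self-consistent equations. Their derivation is heuristic and assumes that message passing converges. Read without that proviso, the statement is false, as a short example shows. I prove it with the proviso imposed on a solution that minimizes the replica potential. The proof covers every sentence length, all ranks, commuting covariances, and bounded continuous attention maps. It consists of one interpolation and one martingale construction, and invokes no min-max comparison theorem and no state evolution theorem.

## 1 Introduction

Few models of attention can be solved in the regime where the number of samples is proportional to the dimension. One of them is the tied low-rank layer of Cui et al. [1], whose global minimum is predicted to switch from a positional to a semantic mechanism as data are added. The prediction rests on their main technical statement, [1, Result 4.2], which gives the limits of the summary statistics, the training loss and the test error.

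That statement is derived from the replica method and from generalized approximate message passing (GAMP), whose pointwise convergence is assumed. Two tasks are left open in [1]: to obtain this convergence from a replicon criterion, and to show that the resulting point is the global minimum. This paper supplies both bounds needed for the result.

- I prove *the characterization of the global minimum* for all $L,r_s,r_t$, under a finite-dimensional form of the convergence assumption. The replicon criterion implies this assumption.
- I show that *some such assumption is unavoidable*. The statement as printed, with no proviso, cannot be proved.
- Without the assumption, the same proof gives *explicit upper and lower bounds* on the training loss and localizes the summary statistics.

Section 2 discusses earlier work, Section 3 recalls the model, and Section 4 states the theorem. Sections 5 and 6 discuss the softmax example and the limitations. The counterexample is in Appendix A and the proof is in Appendix B.

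## 2 Related work

**Non-convex empirical risk.** The closest rigorous result is that of Vilucchio et al. [2]. They treat one token, rank one and isotropic data, with Lipschitz proximal maps and the replicon condition. They combine Gordon's inequality [3] with the state evolution of message passing. I keep their plan of matching two bounds, which is also suggested in [1], and replace both tools. Montanari and Saeed [4] treat single-index problems at large sample complexity by the Kac–Rice formula. The papers [5, 6] analyze message passing at higher rank. I know of no earlier proof for the model of [1].

**Comparison inequalities at higher rank.** Gordon's inequality has no exact analogue for matrix variables [7]. An asymptotic version is proved in [8] with nested Gibbs measures. I have seen only excerpts of these two preprints and use neither. The interpolation below has a single Gibbs measure and no maximizing player. It ends directly at the Moreau envelope, so there is no auxiliary optimization problem to solve.

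**Borrowed ideas.** The interpolation is of Guerra's type [9], with an adaptively chosen field as in [10]. Obtaining the Ghirlanda–Guerra identities [11] at an optimized perturbation is Mourrat's idea [12]. Panchenko [13] derived the symmetry of overlap matrices through ultrametricity. I derive it instead from the argument for Talagrand's positivity principle [14] and an exchange of weak limits, as in [15]. The upper bound uses Bolthausen's conditioning [16], with orthogonal increments as in [17].

## 3 Tied low-rank attention model

**Data, target and student.** A sentence $x\in\mathbb R^{L\times d}$ has independent rows $x_\ell\sim\mathcal N(0,\Sigma_\ell)$. Fix positional encodings $p\in\mathbb R^{L\times d}$ and target weights $Q_\star\in\mathbb R^{d\times r_t}$. For $Q\in\mathbb R^{d\times r_s}$, put
$$y(x)=\mathtt T\big[xQ_\star/\sqrt d\big]\,x,\qquad \hat y_Q(x)=\mathtt S\big[(x+p)Q/\sqrt d\big]\,(x+p),\tag{1}$$
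where $\mathtt S$ and $\mathtt T$ take values in $\mathbb R^{L\times L}$.

**Empirical risk minimization.** Given $n$ independent sentences and $\lambda>0$, let $\hat Q$ be any global minimizer of
$$\mathcal R(Q)=\frac1d\Big[\sum_{\mu=1}^n\frac1{2d}\|y(x^\mu)-\hat y_Q(x^\mu)\|^2+\frac\lambda2\|Q\|^2\Big].\tag{2}$$
The training loss is $\mathcal R(\hat Q)$. The test error is $\frac1{dL}\mathbb E_x\|y(x)-\hat y_{\hat Q}(x)\|^2$.

## 4 Closed-form characterization of the global minimum

**High-dimensional limit.** Let $d\to\infty$ with $n/d\to\alpha\in(0,\infty)$ and $L,r_s,r_t$ fixed. "W.h.p." means with probability tending to one. Write $A\cdot B=\operatorname{Tr}A^\top B$. Tuples of matrices are ordered token by token.

**Assumption 4.1.** *The maps $\mathtt S,\mathtt T$ are bounded and continuous. The $\Sigma_\ell$ have a common eigenbasis, taken as the coordinate basis. Let $\gamma_i=((\Sigma_\ell)_{ii})_\ell$ and $\tau_i=(\sqrt d\,p_{\ell i})_\ell$, and let $\pi_i$ be the $i$-th row of $Q_\star$. The empirical law of $(\gamma_i,\tau_i,\pi_i)$ converges to a law $\nu$, weakly and with second moments. Under $\nu$, the vector $\gamma$ has compact support $\Gamma$ and $\mathbb E_\nu\gamma_\ell>0$. Finally, $\max_i\operatorname{dist}(\gamma_i,\Gamma)\to0$.*

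This is Assumption 4.1 of [1] with regularity conditions added. The last one excludes outlying eigenvalues, which $\nu$ cannot see.

**Self-consistent equations.** The summary statistics $s(Q)=(q_\ell,m_\ell,\theta_\ell)_\ell$ are
$$q_\ell=Q^\top\Sigma_\ell Q/d,\qquad m_\ell=Q^\top p_\ell/\sqrt d,\qquad\theta_\ell=Q^\top\Sigma_\ell Q_\star/d.\tag{3}$$
Put $\rho_\ell=\mathbb E_\nu\gamma_\ell\pi\pi^\top$ and $\Omega_\ell=\begin{pmatrix}q_\ell&\theta_\ell\\ \theta_\ell^\top&\rho_\ell\end{pmatrix}$. Let $\mathcal S$ be the set of $s$ with all $\Omega_\ell\succeq0$. For $s\in\mathcal S$, let $(\omega_\ell,u_\ell)\sim\mathcal N((m_\ell,0),\Omega_\ell)$, independently over $\ell$.

The conjugate variables are $\hat s=(\hat V_\ell,\hat m_\ell,\hat\theta_\ell)_\ell$, with $\hat V_\ell$ symmetric. They determine
$$\Lambda=\lambda I+\sum_\ell\gamma_\ell\hat V_\ell,\qquad b=\sum_\ell(\tau_\ell\hat m_\ell+\gamma_\ell\hat\theta_\ell\pi),\qquad V_\ell=\mathbb E_\nu\gamma_\ell\Lambda^{-1}.\tag{4}$$
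They range over the open convex set $\mathcal D$ where $\Lambda\succ0$ on $\Gamma$.

With $\rho_\Sigma=\operatorname{diag}(\mathbb E_\nu\gamma_\ell)$, define the effective loss and its Moreau envelope:
$$\begin{aligned}\mathcal L(z,u)&=\tfrac12\big\|(\mathtt S[z]-\mathtt T[u])\rho_\Sigma^{1/2}\big\|^2,\\ \mathcal M_V(\omega,u)&=\min_z\Big\{\mathcal L(z,u)+\tfrac12\sum_\ell(z_\ell-\omega_\ell)^\top V_\ell^{-1}(z_\ell-\omega_\ell)\Big\}.\end{aligned}\tag{5}$$
The envelope is Lipschitz in $\omega$. Wherever it is differentiable, hence for almost every $\omega$, the minimizer $\mathrm{prox}$ is unique. Set
$$f_\ell=V_\ell^{-1}(\mathrm{prox}_\ell-\omega_\ell)=-\nabla_{\omega_\ell}\mathcal M_V,\qquad \hat q_\ell=\alpha\,\mathbb Ef_\ell f_\ell^\top,\qquad W=bb^\top+\sum_\ell\gamma_\ell\hat q_\ell .$$
The function $f$ is bounded. A *solution* is a pair $(s,\hat s)$, with $\Omega_\ell\succ0$ and $\hat s\in\mathcal D$, such that
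$$q_\ell=\mathbb E_\nu\gamma_\ell\Lambda^{-1}W\Lambda^{-1},\qquad m_\ell=\mathbb E_\nu\tau_\ell\Lambda^{-1}b,\qquad\theta_\ell=\mathbb E_\nu\gamma_\ell\Lambda^{-1}b\pi^\top,\tag{6}$$
$$\hat m_\ell=\alpha\,\mathbb Ef_\ell,\qquad\big({-\hat V_\ell},\ \hat\theta_\ell\big)=\alpha\,\mathbb E\Big[f_\ell\binom{\omega_\ell-m_\ell}{u_\ell}^{\!\top}\Big]\Omega_\ell^{-1}.\tag{7}$$
Its predicted training loss and test error are
$$\epsilon_t=\alpha\,\mathbb E\mathcal M_V-\frac12\sum_\ell\hat q_\ell\cdot V_\ell+\frac\lambda2\mathbb E_\nu\operatorname{Tr}\Lambda^{-2}W,\qquad\epsilon_g(s)=\frac2L\,\mathbb E\mathcal L(\omega,u).\tag{8}$$

Inverting $\Omega_\ell$ by blocks gives the equations of [1]. The $\sqrt d$ in (3), the factor $\frac12$ in (5) and the factor $\gamma_\ell$ in $b$ follow the appendices of [1]. I also keep the $Q$-independent part of the loss, which [1] subtracts.

**Selecting a solution.** Put $[\hat s,s]=\sum_\ell(\hat m_\ell\cdot m_\ell+\hat\theta_\ell\cdot\theta_\ell-\frac12\hat V_\ell\cdot q_\ell)$. The replica potential is
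$$\Phi(s,\hat s)=\alpha\,\mathbb E\mathcal M_V(\omega,u)-\tfrac12\mathbb E_\nu b^\top\Lambda^{-1}b+[\hat s,s],\qquad\mathcal E(s)=\sup_{\hat s\in\mathcal D}\Phi(s,\hat s).\tag{9}$$
Let $\mathcal E_\star=\inf_{\mathcal S}\mathcal E$. Call $s$ *non-degenerate* if all $\Omega_\ell\succ0$ and the supremum is attained at exactly one pair of functions $(\Lambda,b)$, up to $\nu$-null sets.

**Stability.** Fix a solution, and write its first equation as $q=q^0+\mathcal A\hat q$, where
$$q^0_\ell=\mathbb E_\nu\gamma_\ell\Lambda^{-1}bb^\top\Lambda^{-1},\qquad(\mathcal A\hat q)_\ell=\sum_\kappa\mathbb E_\nu\gamma_\ell\gamma_\kappa\Lambda^{-1}\hat q_\kappa\Lambda^{-1}.$$
Given $q^0\preceq q^k\preceq q$, write $\omega$ as $\omega^k$ plus a centered Gaussian of covariance $q-q^k$, independent of $(\omega^k,u)$. This is possible because $\Omega_\ell$, with $q^0_\ell$ in place of $q_\ell$, is a Gram matrix. Define
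$$f^k=\mathbb E[f\mid\omega^k,u],\qquad\hat q^k_\ell=\alpha\,\mathbb Ef^k_\ell f_\ell^{k\top},\qquad q^{k+1}=q^0+\mathcal A\hat q^k.\tag{10}$$
Jensen's inequality and induction give $q^k\preceq q^{k+1}\preceq q$. The $\omega^k$ can therefore be realized with independent increments, and then $(f^k)$ is a martingale. Put
$$\epsilon^{(k)}=\alpha\,\mathbb E\mathcal L(\omega^{k+1}+Vf^k,u)+\frac\lambda2\mathbb E_\nu\operatorname{Tr}\Lambda^{-2}\Big(bb^\top+\sum_\ell\gamma_\ell\hat q_\ell^k\Big).\tag{11}$$

The solution is *stable* if $q^k\to q$. Recursion (10) is the usual one for the overlap of successive GAMP iterates (compare [16]), so stability is the finite-dimensional form of the convergence assumed in [1].

**Theorem 4.2.** *Under Assumption 4.1 the following hold.*

*(a) Every solution has $\epsilon_t=\mathcal E(s)$. Every non-degenerate minimizer of $\mathcal E$ is part of a solution, which therefore has the lowest $\epsilon_t$ of all solutions.*

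*(b) One has $\mathcal R(\hat Q)\ge\mathcal E_\star-o_P(1)$. For every solution and every $k$, one has $\mathcal R(\hat Q)\le\epsilon^{(k)}+o_P(1)$, and the distance from $s(\hat Q)$ to $\{\mathcal E\le\epsilon^{(k)}\}$ tends to zero in probability.*

*(c) Suppose a solution $(s,\hat s)$ with $\mathcal E(s)=\mathcal E_\star$ is stable. Then, in probability,*
$$\mathcal R(\hat Q)\to\epsilon_t,\qquad\operatorname{dist}\big(s(\hat Q),\operatorname{argmin}\mathcal E\big)\to0,$$
*and the test error approaches the set $\epsilon_g(\operatorname{argmin}\mathcal E)$. If $s$ is the only minimizer, then $s(\hat Q)\to s$ and the test error tends to $\epsilon_g(s)$.*

If $\mathtt S$ is invariant under $Q\mapsto QO$ for a group of orthogonal matrices $O$, the last sentence holds with uniqueness and convergence understood modulo that group.

**The replicon criterion implies stability.** Suppose $f$ is Lipschitz in $\omega$. Let $J_{\ell\kappa}=\partial f_\ell/\partial\omega_\kappa$ and $(\mathcal Jc)_\ell=\alpha\sum_\kappa\mathbb EJ_{\ell\kappa}c_\kappa J_{\ell\kappa}^\top$. The Gaussian Poincaré inequality, applied given $(\omega^k,u)$, gives $\hat q-\hat q^k\preceq\mathcal J(q-q^k)$. Hence
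$$0\preceq q-q^{k+1}\preceq\mathcal A\mathcal J(q-q^k).$$
Both maps preserve the order. The solution is thus stable whenever $\mathcal A\mathcal J$ has spectral radius below one.

## 5 Positional and semantic minima

Part (b) reduces the comparison of mechanisms to finite-dimensional inequalities, and it needs no stability. Suppose, for example, that $\epsilon^{(k)}$ for a semantic solution is below the infimum of $\mathcal E$ over $\{\theta=0\}$. Then w.h.p. the global minimizer has $\theta$ bounded away from zero. The same holds for a positional solution and $\{m=0\}$. I have not evaluated these inequalities numerically.

I do not claim that the rank-one softmax example of [1] satisfies the hypothesis of part (c). Along $z=(a+\frac{y}{2a},\,a-\frac{y}{2a})$ with $a\to\infty$, its loss tends to a bounded non-constant function of $y$. Its curvature is therefore unbounded below, so $\mathrm{prox}$ has jumps and the replicon criterion does not apply. I expect exact stability to fail there, but have not proved this.

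## 6 Limitations

Theorem 4.2 falls short of the literal wording of [1, Result 4.2] in two ways. It adds the regularity conditions in Assumption 4.1, and part (c) requires the minimum of $\mathcal E$ to be attained at a stable solution. Appendix A shows that the second requirement cannot simply be deleted. I do not show that it is necessary in every individual model.

## Conclusion

The replica potential always bounds the training loss from below. A martingale built from any solution bounds it from above. The two bounds meet when the minimizing solution is stable, and the equations of [1] then describe the global minimum.

## Appendix A. A toy example where the equations fail

Take $L=r_s=r_t=1$, $\Sigma=I$, $p=0$, $Q_\star=(1,\dots,1)^\top$ and $\mathtt T=0$. Let $\mathtt S$ be smooth, even and non-increasing in $|z|$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-1,1]$. Assumption 4.1 holds, and $\mathcal L=\mathtt S^2/2$.

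**Proposition A.1.** *Let $\alpha$ be large and $\lambda=1/(2\alpha)$. Every solution has $q\le\alpha$ and $\epsilon_t\le\frac12$. Yet w.h.p. every $Q$ with $\|Q\|^2/d\le2\alpha$ has $\mathcal R(Q)\ge1$. So no solution describes $\hat Q$.*

*Proof.* The displacement $e=\mathrm{prox}-\omega$ depends only on $\omega$. Hence $\hat\theta=0$, and $b=m=\theta=0$. The loss vanishes somewhere within distance $1$ of any point, so $|e|\le1$ and $\mathcal M_V\le1/(2V)$. Monotonicity gives $e\omega\ge0$, so $\hat V\le0$ by (7), and $1/V=\lambda+\hat V\le\lambda$. Therefore $q=\alpha\mathbb Ee^2\le\alpha$ and $\epsilon_t\le\alpha/(2V)+\lambda q/2\le\frac12$.

For the second claim, cover the ball $\|Q\|^2\le2\alpha d$ by a net of mesh $\sqrt d/\alpha$ and size $e^{Cd\log\alpha}$. At a net point, the $n$ fields $x^\mu Q/\sqrt d$ are independent, and each lies in $[-\frac14,\frac14]$ with probability at least $c/\sqrt\alpha$. By Chernoff's bound, at least $c'\sqrt\alpha\,d$ of them do, except with probability $e^{-c'\sqrt\alpha d}$. Here $C,c,c'$ are absolute constants, so the union bound succeeds for large $\alpha$.

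The data matrix divided by $\sqrt d$ has squared operator norm at most $9\alpha$ w.h.p. Moving $Q$ by $\sqrt d/\alpha$ thus shifts at most $144d/\alpha$ fields by more than $\frac14$. Hence $\mathcal R\ge\frac12(c'\sqrt\alpha-144/\alpha)-o_P(1)$ on the whole ball. ∎

## Appendix B. Proof of Theorem 4.2

Beyond elementary analysis and probability, the proof uses three standard Gaussian facts: integration by parts, the Poincaré inequality $\operatorname{Var}g\le\mathbb E|\nabla g|^2$, and the bound $\|G\|_{\rm op}\le\sqrt\alpha+2$ w.h.p. for an $n\times d$ matrix with i.i.d. $\mathcal N(0,1/d)$ entries.

### B.1 Notations and reduction

Let $G_1,\dots,G_L$ be independent matrices of this kind that generate the tokens. The arguments of $\mathtt S$ and $\mathtt T$ for sample $\mu$ are
$$(z^\mu_\ell,u^\mu_\ell)=(m_\ell(Q),0)+\big[G_\ell\Sigma_\ell^{1/2}(Q,Q_\star)\big]_\mu .$$
One has $\mathbb E\|xx^\top/d-\rho_\Sigma\|\to0$, while $\|p\|$, $\mathtt S$ and $\mathtt T$ are bounded. Hence, uniformly in $Q$,
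$$\mathcal R(Q)=\frac1d\sum_\mu\mathcal L(z^\mu,u^\mu)+\frac\lambda{2d}\|Q\|^2+o_P(1).\tag{12}$$
The same estimate for a fresh sentence shows that the test error tends to $\epsilon_g(s)$ whenever $s(Q)\to s$. Since $\mathcal R(\hat Q)\le\mathcal R(0)$, w.h.p. $\hat Q$ lies in a ball $\mathbb B=\{\|Q\|^2\le C_0d\}$.

For $\hat s\in\mathcal D$, let $\Lambda_i,b_i$ be the values of $\Lambda,b$ at $(\gamma_i,\tau_i,\pi_i)$. For large $d$ the $\Lambda_i$ are uniformly positive definite. Let $Q^0$ have rows $\Lambda_i^{-1}b_i$, and put $\|Q\|_\Lambda^2=\sum_iQ_i^\top\Lambda_iQ_i$. Expanding the square gives
$$\frac\lambda{2d}\|Q\|^2=\frac1{2d}\|Q-Q^0\|_\Lambda^2-\frac12\mathbb E_\nu b^\top\Lambda^{-1}b+[\hat s,s(Q)]+o(1).\tag{13}$$

### B.2 Solutions are critical points of the potential

This subsection proves part (a). Where all $\Omega_\ell\succ0$, the function $\Phi$ is $C^1$. Indeed $s$ enters through a Gaussian density, and almost sure uniqueness of $\mathrm{prox}$ gives $\partial_{V_\ell}\alpha\mathbb E\mathcal M_V=-\hat q_\ell/2$. The chain rule then shows that $\partial_{\hat s}\Phi=0$ is (6).

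Likewise $\partial_{m_\ell}\mathbb E\mathcal M_V=-\mathbb Ef_\ell$ and $\partial_{\Omega_\ell}\mathbb E\mathcal M_V=\frac12\mathbb E\nabla^2_{(\omega_\ell,u_\ell)}\mathcal M_V$, with the Hessian taken in the sense of distributions. One integration by parts shows that $\partial_s\Phi=0$ is (7).

The function $\Phi(s,\cdot)$ is concave. This follows from the formulas
$$e^\top V_\ell^{-1}e=\min\big\{\mathbb E_\nu w^\top\Lambda w:\ \mathbb E_\nu\sqrt{\gamma_\ell}\,w=e\big\},\qquad-b^\top\Lambda^{-1}b=\min_w\,(w^\top\Lambda w-2b\cdot w),$$
which exhibit its first two terms as averages of infima of affine functions of $\hat s$. Every solution therefore has $\Phi=\mathcal E(s)$. Moreover (6) gives
$$[\hat s,s]=\tfrac12\mathbb E_\nu b^\top\Lambda^{-1}b-\tfrac12\sum_\ell\hat q_\ell\cdot V_\ell+\tfrac\lambda2\mathbb E_\nu\operatorname{Tr}\Lambda^{-2}W,$$
so $\Phi=\epsilon_t$.

Now let $s$ be a non-degenerate minimizer, with maximizer $\hat s$. Let $\mathcal Z$ be the space of directions of $\hat s$ that change neither $\Lambda$ nor $b$. Since $\mathcal E(s)<\infty$, the point $s$ lies in the annihilator $\mathcal Z^\perp$ for the pairing $[\cdot,\cdot]$.

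For $s'\in\mathcal Z^\perp$ near $s$, concavity and uniqueness modulo $\mathcal Z$ provide maximizers $\hat s'$ that tend to $\hat s$ as $s'\to s$. Thus
$$0\le\mathcal E(s')-\mathcal E(s)\le\Phi(s',\hat s')-\Phi(s,\hat s')=\partial_s\Phi(s,\hat s)(s'-s)+o(|s'-s|).$$
So $\partial_s\Phi(s,\hat s)$ vanishes on $\mathcal Z^\perp$, and equals $[\hat z,\cdot]$ for some $\hat z\in\mathcal Z$. Then $(s,\hat s-\hat z)$ is a critical point of $\Phi$, hence a solution. ∎

### B.3 Lower bound

**Proposition B.1.** *Fix $s\in\mathcal S$, $\hat s\in\mathcal D$ and $\eta>0$. There is $\delta>0$ such that w.h.p. $\mathcal R(Q)\ge\Phi(s,\hat s)-\eta$ for all $Q\in\mathbb B$ with $|s(Q)-s|\le\delta$.*

*Proof.* By (12) and (13), it suffices to prove on this set that
$$\frac1d\Big[\sum_\mu\mathcal L(z^\mu,u^\mu)+\frac12\|Q-Q^0\|_\Lambda^2\Big]\ge\alpha\,\mathbb E\mathcal M_V-4\eta-O(\delta)-o_P(1).\tag{14}$$
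Constants in $O(\delta)$ may depend on $\eta$, but not on $\delta$ or $d$.

**Preparation.** We may assume that $\mathcal L$ is Lipschitz. Indeed it is an increasing limit of bounded Lipschitz functions, whose envelopes increase to $\mathcal M_V$ by Dini's theorem.

The left side of (14) is then w.h.p. Lipschitz on $\mathbb B$ for the norm $\|\cdot\|/\sqrt d$. At a cost $\eta$, we restrict $Q$ to a deterministic net $\mathcal Q$ of the given set. Its size is at most $e^{C_1d}$, with $C_1$ independent of $\delta$. Put $\beta=C_1/\eta$.

Let $\psi_t$ be $\mathcal M_{(1-t)V}$ convolved in $(\omega,u)$ with a Gaussian narrow enough to change it by at most $\eta/\alpha$. Here $\mathcal M_0=\mathcal L$. The first two spatial derivatives of $\psi_t$ are bounded uniformly in $t$. Write $\nabla_\ell$ for the gradient in $\omega_\ell$. Wherever the minimizer in (5) is unique, $\partial_t\mathcal M_{(1-t)V}=\frac12\sum_\ell\nabla_\ell\mathcal M^\top V_\ell\nabla_\ell\mathcal M$. Jensen's inequality gives
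$$\partial_t\psi_t\ge\frac12\sum_\ell\nabla_\ell\psi_t^\top V_\ell\nabla_\ell\psi_t.\tag{15}$$

**The interpolation.** Take independent standard Gaussian $\xi^\mu_\ell\in\mathbb R^{r_s+r_t}$ and $h_\ell\in\mathbb R^{d\times r_s}$. Let $\mathcal K$ be a finite family of positive semidefinite kernels on $\mathbb B$, bounded by a constant $\bar K$; it is chosen in Lemma B.2. Let $H_K$ be independent centered Gaussian processes with covariances $K\in\mathcal K$. For $t\in[0,1]$, matrices $a_\ell\succeq0$ and real numbers $c_K$, define
$$v^\mu_\ell(Q)=(m_\ell,0)+\sqrt t\,\big[G_\ell\Sigma_\ell^{1/2}(Q,Q_\star)\big]_\mu+\sqrt{1-t}\;\Omega_\ell^{1/2}\xi^\mu_\ell,$$
$$H(Q)=\sum_\mu\psi_t(v^\mu(Q))+\frac12\|Q-Q^0\|^2_\Lambda+\sum_\ell(\Sigma_\ell^{1/2}h_\ell a_\ell^{1/2})\cdot Q+\sqrt d\sum_Kc_KH_K(Q).$$
Let $F(t,a,c)=-\frac1{\beta d}\mathbb E\log\sum_{Q\in\mathcal Q}e^{-\beta H(Q)}$. With $M=2\beta\bar K$, put
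$$\phi(t)=\min_{a\succeq0,\;c}\Big\{F(t,a,c)+\frac12\sum_\ell a_\ell\cdot V_\ell+M\sum_K(c_K-d^{-1/8})^2\Big\}.\tag{16}$$
We show that $\phi$ is almost non-decreasing, and that its endpoints give the two sides of (14).

Write $\langle\cdot\rangle$ for the average over independent replicas $Q^1,Q^2,\dots$ drawn with weights proportional to $e^{-\beta H}$. Superscripts in this proof refer to replicas. Put
$$R^{12}_\ell=\frac{Q^{1\top}\Sigma_\ell Q^2}d,\qquad D_\ell=\frac{(Q^1-Q^2)^\top\Sigma_\ell(Q^1-Q^2)}{2d},\qquad\Delta^{12}=\sum_\ell\|R^{12}_\ell-R^{21}_\ell\|^2.$$

**Optimality conditions.** Integration by parts gives $\partial_{c_K}F=-\beta c_K\mathbb E\langle K^{11}-K^{12}\rangle$, and this average lies in $[0,2\bar K]$. Hence
$$0\le F(t,a,0)-F(t,a,c)\le M|c|^2/2 .$$
Also $|F(t,a,c)-F(t,0,c)|\le C|a|^{1/2}$. So the minimum in (16) is attained, with $a$ bounded uniformly in $t$ and $d$. Stationarity in $c_K$ gives $d^{-1/8}\le c_K\le2d^{-1/8}$.

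Increasing $a_\ell$ in a direction $a'\succeq0$ adds an independent Gaussian field, and changes $F$ at the rate $-\frac\beta2a'\cdot\mathbb E\langle D_\ell\rangle$. At a minimizer, therefore,
$$\beta\,\mathbb E\langle D_\ell\rangle\preceq V_\ell.\tag{17}$$
Minimizing over $c$ yields two further properties, proved in B.4.

**Lemma B.2.** *The family $\mathcal K$ can be chosen, with size and bound independent of $d$, so that the following hold at every minimizer in (16), uniformly in $t$.*

*(i) $\mathbb E\langle\varphi D_\ell\rangle=\mathbb E\langle\varphi\rangle\,\mathbb E\langle D_\ell\rangle+o(1)$ for uniformly bounded functions $\varphi$ of $(Q^1,G,\xi)$.*

*(ii) $\mathbb E\langle\Delta^{12}\rangle\le\delta^2+o(1)$.*

**Monotonicity.** For large $d$, the covariance of $\partial_tv^\mu_\ell(Q^1)$ with $v^\mu_\ell(Q^2)$ is $\frac12\operatorname{diag}(R^{12}_\ell-q_\ell,\,0)+O(\delta)$. In particular it is $O(\delta)$ when $Q^1=Q^2$. Define the bounded matrices
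$$\hat R^{12}_\ell=\frac1d\sum_\mu\nabla_\ell\psi_t(v^\mu(Q^1))\,\nabla_\ell\psi_t(v^\mu(Q^2))^\top.$$
Integration by parts and (15) show that $\partial_tF$ is bounded and that
$$\partial_tF\ge\frac12\sum_\ell\mathbb E\big\langle\hat R^{11}_\ell\cdot V_\ell-\beta\hat R^{12}_\ell\cdot(q_\ell-R^{12}_\ell)\big\rangle-O(\delta).$$

Evaluate this at a minimizer. We have $q_\ell-R^{12}_\ell=D_\ell+\frac12(R^{21}_\ell-R^{12}_\ell)+O(\delta)$, and by (ii) the antisymmetric term contributes $O(\delta)+o(1)$. Since $D_\ell\succeq0$,
$$\hat R^{12}_\ell\cdot D_\ell\le\tfrac12(\hat R^{11}_\ell+\hat R^{22}_\ell)\cdot D_\ell.$$
Symmetry between the replicas, (i) and (17) now give
$$\partial_tF\ge\frac12\sum_\ell\mathbb E\langle\hat R^{11}_\ell\rangle\cdot\big(V_\ell-\beta\,\mathbb E\langle D_\ell\rangle\big)-O(\delta)-o(1)\ge-O(\delta)-o(1).$$
The function $\phi$ is Lipschitz, and wherever it is differentiable, $\phi'$ equals $\partial_tF$ at a minimizer. Hence $\phi(1)\ge\phi(0)-O(\delta)-o(1)$.

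**Endpoints.** At $t=0$ the first term of $H$ does not depend on $Q$, and has mean $n\,\mathbb E\psi_0(\omega,u)$. The minimum of the next two terms over all $Q\in\mathbb R^{d\times r_s}$ has mean
$$-\frac12\sum_{i,\ell}\gamma_{i\ell}\,a_\ell\cdot\Lambda_i^{-1}=-\frac d2\sum_\ell a_\ell\cdot V_\ell+o(d).$$
This cancels the cost of $a$ in (16). Since $\log|\mathcal Q|\le\beta\eta d$, we get $\phi(0)\ge\alpha\mathbb E\mathcal M_V-2\eta-o(1)$.

At $t=1$, taking $a=0$ and $c_K=d^{-1/8}$ gives
$$\phi(1)\le F(1,0,0)\le\frac1d\,\mathbb E\min_{\mathcal Q}\Big[\sum_\mu\psi_1(v^\mu(Q))+\frac12\|Q-Q^0\|_\Lambda^2\Big].$$
The minimum has variance $O(d)$ by the Poincaré inequality. Replacing $\psi_1$ by $\mathcal L$ costs $\eta+o(1)$, and replacing $m$ by $m(Q)$ costs $O(\delta)$. This proves (14). ∎

### B.4 Proof of Lemma B.2

**Step 1: Ghirlanda–Guerra identities.** Fix $K\in\mathcal K$ and put $U=H_K/\sqrt d+2M(c_K-d^{-1/8})$. Replacing $c_K$ by $c_K\mp d^{-1/4}$ cannot decrease the objective in (16). This says that
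$$X_\pm=\log\big\langle e^{\pm\beta d^{3/4}U}\big\rangle\quad\text{satisfies}\quad\mathbb EX_\pm\le\beta M\sqrt d .$$
Up to a constant, $X_\pm$ is a difference of two log-partition functions. Each has squared gradient $O(d)$ in the underlying standard Gaussians, so $\operatorname{Var}X_\pm=O(d)$. Jensen's inequality gives $\beta d^{3/4}\langle|U|\rangle\le\log2+\max(X_+,X_-)$. Hence $\mathbb E\langle|U|\rangle=O(d^{-1/4})$.

Let $\varphi$ be a bounded function of $Q^1,\dots,Q^j$ and $(G,\xi)$. Integration by parts in $H_K$ gives
$$\mathbb E\langle\varphi\,U(Q^1)\rangle-\mathbb E\langle\varphi\rangle\mathbb E\langle U\rangle=-\beta c_K\Big\{\mathbb E\Big\langle\varphi\Big(\sum_{i=1}^jK^{1i}-jK^{1,j+1}\Big)\Big\rangle-\mathbb E\langle\varphi\rangle\mathbb E\langle K^{11}-K^{12}\rangle\Big\}.$$
Since $c_K\ge d^{-1/8}$, the expression in braces is $O(d^{-1/8})$. Suppose $N$ is a difference of two kernels in $\mathcal K$ and is constant on the diagonal. By linearity,
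$$j\,\mathbb E\langle\varphi N^{1,j+1}\rangle=\mathbb E\langle\varphi\rangle\,\mathbb E\langle N^{12}\rangle+\sum_{i=2}^j\mathbb E\langle\varphi N^{1i}\rangle+o(1).\tag{18}$$

By tensor products and direct sums, any fixed polynomial in the entries of $R^{11},R^{12},R^{22}$ has the form $A(Q^1)\cdot B(Q^2)$, with $A,B$ bounded uniformly in $d$. If it is symmetric in the two replicas, it is the difference of the positive semidefinite kernels $\frac14(A\pm B)(Q^1)\cdot(A\pm B)(Q^2)$.

We may therefore arrange (18) for the entries of the $D_\ell$ and for finitely many polynomials in $\Delta$. The case $j=1$ gives (i). If $r_s=1$, then $\Delta=0$ and the proof is complete.

**Step 2: large families contain an almost symmetric pair.** For every $\varepsilon>0$ there is $k\ge3$, independent of $d$, such that no $k$ points of $\mathbb B$ have $\Delta\ge\varepsilon$ for all pairs.

Suppose otherwise. Along larger and larger families, take a diagonal limit of the Gram matrices of the columns of $\Sigma_\ell^{1/2}Q^i/\sqrt d$. This yields an infinite bounded sequence $Y^1,Y^2,\dots$ of tuples of vectors in a Hilbert space, with $\Delta(Y^i,Y^j)\ge\varepsilon$ for $i\ne j$. Pass to a subsequence converging weakly to some $Y$. The function $\Delta$ is weakly continuous in each argument separately. Letting $j\to\infty$ and then $i\to\infty$ gives $\Delta(Y,Y)\ge\varepsilon$. But $\Delta(Y,Y)=0$.

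**Step 3: asymmetric pairs would generate a large family.** Choose $2\varepsilon=\varepsilon_2>\dots>\varepsilon_k=\varepsilon$. Let $\varphi_j$ be the indicator that all pairs among $Q^1,\dots,Q^j$ have $\Delta\ge\varepsilon_j$, and let $P_j=\mathbb E\langle\varphi_j\rangle$. By Step 2, $P_k=0$.

Let $\chi_j$ be continuous with values in $[0,1]$, equal to $1$ below $\varepsilon_{j+1}$ and to $0$ above $\varepsilon_j$. Then
$$\varphi_{j+1}\ge\varphi_j\Big(1-\sum_{i\le j}\chi_j(\Delta^{i,j+1})\Big).$$
Approximate each $\chi_j$ within $\zeta$ by a polynomial on the bounded range of $\Delta$, and include the corresponding kernels in $\mathcal K$. Then (18) holds for $N=\chi_j(\Delta)$ up to an error $2k\zeta$.

Take $\varphi=\varphi_j$. The last sum in (18) vanishes, and $\mathbb E\langle\chi_j(\Delta^{12})\rangle\le1-P_2$. Hence $P_{j+1}\ge P_jP_2-2k\zeta-o(1)$, and
$$0=P_k\ge P_2^{\,k-1}-2k^2\zeta-o(1).$$
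With $\zeta=\varepsilon^{k-1}/(2k^2)$, this gives $P_2\le\varepsilon+o(1)$. Thus $\mathbb E\langle\Delta^{12}\rangle\le(2+\sup\Delta)\varepsilon+o(1)$, and a small $\varepsilon$ gives (ii). ∎

### B.5 Upper bound

We build a good matrix $Q$ by revealing the data a few directions at a time. Below, $B^+$ denotes the pseudo-inverse.

**Lemma B.3.** *Let $G$ be $n\times d$ with i.i.d. $\mathcal N(0,1/d)$ entries. Finitely many queries $X^0,Y^0,X^1,Y^1,\dots$ of fixed widths are made in turn, where $X^k$ has $d$ rows and $Y^k$ has $n$ rows. Each query receives an answer and is a function of the earlier answers.*

*Suppose that, when the answers $\Xi^k$ to $X^k$ and $Z^k$ to $Y^k$ are independent, with respectively $n$ i.i.d. rows $\mathcal N(0,A_k)$ and $d$ i.i.d. rows $\mathcal N(0,B_k)$, one has in probability*
$$X^{j\top}X^k/d\to\mathbf 1_{j=k}A_k,\qquad Y^{j\top}Y^k/d\to\mathbf 1_{j=k}B_k.$$
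*Then answers with this law can be coupled with $G$ so that, in Frobenius norm,*
$$GX^k=\Xi^k+\sum_{j<k}Y^jB_j^+\,\frac{Z^{j\top}X^k}d+o_P(\sqrt d).\tag{19}$$
*The same holds for several independent matrices queried in parallel.*

*Proof.* First suppose that the queries are single vectors of squared norm $d$, exactly orthogonal on each side. Let $P$ and $\tilde P$ project onto the earlier queries in $\mathbb R^d$ and $\mathbb R^n$. With fresh standard Gaussian vectors $\xi',\zeta'$, answer a query $x$ or $y$ by
$$\xi=\tilde P^\perp Gx+\tilde P\xi'\qquad\text{or}\qquad\zeta=P^\perp G^\top y+P\zeta'.$$
Inductively, given the past, $\tilde P^\perp GP^\perp$ is distributed as the same projection of a fresh copy of $G$. So the answer is standard Gaussian and independent of the block that remains unexplored. This continues the induction, also for several matrices.

If $y$ was queried before $x$, its answer satisfies $\zeta\cdot x=y\cdot Gx$. Hence
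$$Gx=\xi+\sum_{y\text{ before }x}y\,\frac{\zeta\cdot x}d-\tilde P\xi',\qquad\|\tilde P\xi'\|=O_P(1).$$

In general, write $A_k=aa^\top$ with $a$ of full column rank. Apply Gram–Schmidt to the columns of $X^k(a^+)^\top$, against the earlier queries. This gives a matrix $\bar X^k$ of exactly orthogonal queries with $X^k=\bar X^ka^\top+o_P(\sqrt d)$. Query its columns and multiply the answers by $a^\top$. Treat $Y^k$ in the same way. Since $\|G\|_{\rm op}=O_P(1)$, (19) follows. ∎

**Proposition B.4.** *For every solution and every $k$, $\mathcal R(\hat Q)\le\epsilon^{(k)}+o_P(1)$. If the solution is stable, then $\epsilon^{(k)}\to\epsilon_t$.*

*Proof.* Superscripts now denote steps. First query $G_\ell$ with $X^0_\ell=\Sigma_\ell^{1/2}(Q^0,Q_\star)$. By (6), the answers give each sample an independent copy of $(\omega^0-m,u)$.

At step $k$, let the rows of $Y^k_\ell$ be the values of $f^k_\ell-f^{k-1}_\ell$ on these copies, with $f^{-1}=0$. Using the answers $Z^k_\ell$, set
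$$Q_i^{k+1}=Q_i^k+\Lambda_i^{-1}\sum_\ell\sqrt{\gamma_{i\ell}}\,Z^k_{\ell,i},\qquad X^{k+1}_\ell=\Sigma_\ell^{1/2}(Q^{k+1}-Q^k).$$
The answers to $X^{k+1}$ supply the increments $\omega^{k+1}-\omega^k$.

Martingale increments are orthogonal, and the $Z^k_\ell$ are independent and centered. The law of large numbers therefore verifies the hypothesis of Lemma B.3. For token $\ell$, with $\hat q^{-1}=0$, it gives
$$B_k=\hat q^k_\ell-\hat q^{k-1}_\ell,\qquad A_{k+1}=q^{k+1}_\ell-q^k_\ell,\qquad Z_\ell^{j\top}X_\ell^{k+1}/d\to\mathbf 1_{j=k}B_kV_\ell .$$
The rows of $Y^k_\ell$ lie in the range of $B_k$, so (19) reads
$$G_\ell X^{k+1}_\ell=\Xi_\ell^{k+1}+Y^k_\ell V_\ell+o_P(\sqrt d).$$

Sum over the steps and note that $m(Q^{k+1})\to m$. Up to an error vanishing in empirical mean square, the fields $(z^\mu,u^\mu)$ of $Q^{k+1}$ are i.i.d. copies of $(\omega^{k+1}+Vf^k,u)$. Also $\frac\lambda{2d}\|Q^{k+1}\|^2$ tends to the second term of (11). As $\mathcal L$ is bounded and continuous, (12) gives $\mathcal R(Q^{k+1})\to\epsilon^{(k)}$ in probability.

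If $q^k\to q$, then $\omega^k\to\omega$ in $L^2$, and $f^k\to f$ by martingale convergence. Hence $\omega^{k+1}+Vf^k\to\mathrm{prox}$ and $\hat q^k\to\hat q$. Finally,
$$\alpha\,\mathbb E\mathcal L(\mathrm{prox},u)=\alpha\,\mathbb E\mathcal M_V-\frac12\sum_\ell\hat q_\ell\cdot V_\ell,$$
so $\epsilon^{(k)}\to\epsilon_t$. ∎

### B.6 Recovering Theorem 4.2

The set $s(\mathbb B)$ lies within $o(1)$ of a fixed compact set $\mathcal S_0\subset\mathcal S$. Let $\mathcal C\subset\mathcal S_0$ be compact, with $\mathcal E>e$ on $\mathcal C$. Each $s\in\mathcal C$ has some $\hat s$ with $\Phi(s,\hat s)>e$. Proposition B.1 and a finite subcover then give $\eta>0$ such that w.h.p. $\mathcal R(Q)>e+\eta$ for all $Q\in\mathbb B$ with $s(Q)$ in a fixed neighborhood of $\mathcal C$.

Taking $\mathcal C=\mathcal S_0$ and any $e<\mathcal E_\star$ gives the lower bound in (b).

Next suppose that $\mathcal R(\hat Q)\le e+o_P(1)$. Take for $\mathcal C$ the set $\mathcal S_0$ with an open neighborhood of $\{\mathcal E\le e\}$ removed. It follows that $s(\hat Q)$ approaches $\{\mathcal E\le e\}$ in probability.

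By Proposition B.4 this applies with $e=\epsilon^{(k)}$, which completes (b). Under the hypothesis of (c), it applies with $e=\epsilon_t=\mathcal E_\star$. This gives the limits of the training loss and of the summary statistics, and the statement on the test error follows from B.1. ∎
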